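\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\Pd}{{\mathcal P}_d}
\newcommand{\El}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Near-optimality of Gaussian dictionaries for the sparsest approximation of log-concave data at proportional sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf AMS class:} 41A46, 41A63, 52A23, 60D05, 94A34.

\begin{abstract}
We study the least number of atoms of a dictionary needed to approximate a random vector of $\RR^N$ within a tolerance $\tau$, measured in an arbitrary norm. The vector has any centered log-concave density. For instance, it may be uniform on the ball of a second arbitrary norm.

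For every $\tau>0$ and $1\le K<N$, we determine the least size of a dictionary that makes a $K$-sparse approximation likely, up to a factor $C^{N/K}$ with $C$ a numerical constant. Up to the same factor, this size is attained by independent Gaussian atoms with the covariance of the data. Their law depends neither on the fidelity norm, nor on $\tau$, nor on $K$. Thus, when $K$ is at least a fixed fraction of $N$, the best tuning of a dictionary saves only a constant factor in its size, with no loss of sparsity or accuracy in the comparison. We deduce the corresponding result for the expected sparsity, and make the formulas explicit for $\ell_p$ norms.
\end{abstract}

\section{Introduction}

\subsection{The problem under consideration}

A dictionary is a family $(\psi_i)_{1\le i\le M}$ of vectors, called atoms, that spans $\RR^N$, $N\ge2$. Given a norm $\|.\|$ and $\tau>0$, the sparsest approximation of $d\in\RR^N$ solves
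\[
(\Pd):\qquad \mbox{minimize }\ \#\{i:\lambda_i\ne0\}\quad\mbox{subject to}\quad
\Big\|\sum_{i=1}^M\lambda_i\psi_i-d\Big\|\le\tau .
\]
The minimum, written $\val(\Pd)$, is a standard model for the cost of encoding $d$.

Malgouyres and Nikolova \cite{MN} took $d$ uniform on the ball of radius $\theta$ of another norm $f_d$. For a fixed dictionary and $\tau/\theta\to0$, they showed that $\PP(\val(\Pd)\le K)$ is equivalent to a constant times $(\tau/\theta)^{N-K}$. They proposed to tune the dictionary so as to make this constant large.

In their limit, a $K$-sparse solution with $K<N$ is a rare event. A coder needs it to be the typical event, and then the overlaps between the neighborhoods of the subspaces spanned by the atoms can no longer be neglected. We address the two questions that arise in this regime. How large must a dictionary be for most data to have a $K$-sparse approximation? How much can be gained by tuning it?

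\subsection{Contribution}

Throughout, $d$ has a log-concave density, mean zero and covariance $\Sigma$. This includes the laws of \cite{MN}, and the densities proportional to $e^{-f_d}$ suggested in its conclusion. A \emph{Gaussian dictionary} consists of $M$ independent atoms of law ${\mathcal N}(0,\Sigma)$, independent of $d$.

To $\Sigma$ and $\|.\|$ we attach, in \S\ref{prelim}, numbers $\sigma_1\ge\dots\ge\sigma_N>0$. For the Euclidean norm, the $\sigma_i^2$ are the eigenvalues of $N\Sigma$. For another norm, they are computed in the same way after replacing the unit ball by its Milman ellipsoid. Put
\begin{equation}\label{RK}
R_K(\tau)=\sum_{i=K+1}^N\log_+\frac{\sigma_i}{\tau}.
\end{equation}
The following results hold for every such law, every norm, every $\tau>0$ and $1\le K\le N-1$, with numerical constants $C$.

\begin{itemize}
\item If $K\log(M/K)\le R_K(\tau)-CN$, then $\PP(\val(\Pd)\le K)\le e^{-N}$ for \emph{every} dictionary of size $M$ (Theorem \ref{converse}).

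\item If $K\log(M/K)\ge R_K(\tau)+CN$, then $\PP(\val(\Pd)\le K)\ge1-e^{-4\sqrt N}$ for the \emph{Gaussian} dictionary of size $M$ (Theorem \ref{main}). This is the main result.

\item Hence the least size that makes a $K$-sparse approximation likely is
\[
K\prod_{i>K}\max\Big(1,\frac{\sigma_i}{\tau}\Big)^{1/K}
\]
up to a factor $C^{N/K}$, both for the best dictionary and for the Gaussian one (Theorem \ref{size}). For $K\ge\delta N$ the factor depends on $\delta$ only. It cannot be replaced by a constant for all $K$ (Remark \ref{smallK}).

\item For a given norm, with high probability, one Gaussian dictionary of size $C^{1/\delta}M$ competes with all dictionaries of size $M$ at all tolerances. Its expected sparsity exceeds the larger of theirs and $\lceil\delta N\rceil$ by at most $2e^{-\sqrt N}$ (Theorem \ref{expect}).
\end{itemize}

The competing dictionary may be designed with full knowledge of the law of $d$, the norm, $\tau$ and $K$. The Gaussian one uses only $\Sigma$. The results concern exact solutions of $(\Pd)$ and do not provide a fast algorithm. The constants given by the proof are very large.

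\subsection{Relation to other evaluations of performance}

For the Euclidean norm and isotropic data, counting bounds valid for all dictionaries were given in \cite{FRGR,AT}. Theorem \ref{converse} is of the same kind. The closest earlier work is that of Mulayoff and Michaeli \cite{MM}. For a relative Euclidean error $\eps$, they prove that the size must grow at least like $\eps^{-(N/K-1)}$. They attain this exponent with block-diagonal dictionaries when $K$ divides $N$. In that case their bounds differ by a factor polynomial in $N/K$, which is better than ours. Otherwise their construction rounds $N/K$ up to an integer: for $K=2N/5$ the two exponents are $3/2$ and $2$. Section \ref{illu} gives the exponent $N/K-1$ for every $K$, and for far more general norms.

Dictionaries of exponential size are treated in \cite{JK}. Gaussian dictionaries of proportional size were analyzed with the replica method in \cite{NOOK}. Sparse regression codes \cite{VJT} use Gaussian atoms with prescribed coefficients. All these works concern the squared error. Harbuzova, Ordentlich and Polyanskiy \cite{HOP} recently showed that, for a Gaussian source, one unstructured codebook is nearly optimal for all quadratic distortions. Our conclusion has a similar flavor, for all norms and for the subspaces spanned by a dictionary which may have only $O(N)$ atoms.

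The difficulty is that these subspaces share most of their atoms with one another, and so are strongly dependent. We choose the atoms in rounds, each of which halves the number that remain to be chosen. This scheme comes from the theory of thresholds \cite{FKNP}, where it costs a factor $\log K$. We avoid that cost by following an energy of the set that remains to be hit, and by showing that its logarithm decreases as fast as the number of remaining atoms. The use of an energy to hit a set with a subspace goes back to Kaufman \cite{Kau}. The division of the atoms into sections is borrowed from \cite{VJT}.

\subsection{Notations}

We write $B$ for the unit ball of $\|.\|$, and $\|.\|_2$ for the Euclidean norm and the associated operator norm. The Euclidean ball of radius $r$ is $B_2(r)$, and $P_V$ is the orthogonal projection onto $V$. The standard Gaussian measure on $\RR^N$ is $\gamma$, and its density is $\phi$. The letter $C$ denotes positive numerical constants which may change from line to line.

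The $k$-dimensional Lebesgue measure is $\LL^k$. The volume of the Euclidean unit ball of $\RR^k$ is $\alpha(k)$, with $\alpha(0)=1$. We often use
\begin{equation}\label{alpha}
1\le\alpha(k)\,n^{k/2}\le C^n\qquad(0\le k\le n).
\end{equation}

\section{A bound for all dictionaries}

\subsection{Preliminary results}\label{prelim}

We need three theorems of convex geometry. A law is isotropic if it is centered with identity covariance.

\begin{itemize}
\item[(F1)] (Milman \cite{Mil}; see \cite[Chapter 7]{Pis}.) There is a numerical $C_0$ such that, for every norm on $\RR^N$, some ellipsoid $\El=\{w:\langle Qw,w\rangle\le1\}$ has the following property: each of $B$ and $\El$ is covered by $C_0^N$ translates of the other.

\item[(F2)] (The slicing theorem of Klartag and Lehec \cite{KL}, based on \cite{Guan}; see \cite{BGVV} for this formulation.) An isotropic log-concave density on $\RR^k$ is bounded by $C^k$. For $k=1$ it is bounded by $1$.

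\item[(F3)] (Paouris \cite{Pao}.) There is a numerical $C_P$ such that every isotropic log-concave vector $d$ of $\RR^N$ satisfies $\PP(\|d\|_2>C_P\sqrt N)\le e^{-8\sqrt N}$.
\end{itemize}

Fix any $Q$ as in (F1), and let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of $N\Sigma^{1/2}Q\Sigma^{1/2}$. This defines \eqref{RK} for $0\le K\le N-1$.

Applying $\Sigma^{-1/2}$ to the data, the atoms, $B$ and $\El$ changes neither $\val(\Pd)$ nor the $\sigma_i$. \emph{In all proofs we therefore assume that $\Sigma$ is the identity.} Gaussian atoms then have law $\gamma$, and the semi-axes of $\tau\El$ are $\sqrt N\,\tau/\sigma_i$.

\subsection{Cylinders and sections}

The next two lemmas show that $R_K(\tau)$ controls both the probability of a cylinder-like set and the volume of a section of $\tau B$.

\begin{lemma}\label{cyl}
For every subspace $V$ of dimension $K\in\{0,\dots,N-1\}$,
\[
\PP(d\in V+\tau B)\le C^Ne^{-R_K(\tau)}.
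\]
\end{lemma}

\begin{proof}
By (F1), it suffices to bound the probability of a translate of $V+\tau\El$. Let $b_1\ge\dots\ge b_{N-K}$ be the semi-axes of $P_{V^\bot}(\tau\El)$. A projection does not increase singular values, so $b_i\le\sqrt N\tau/\sigma_{N+1-i}$. Let $H\subset V^\bot$ be spanned by the axes with $b_i\le\sqrt N$, and let $k=\dim H$. The vector $P_Hd$ is isotropic and log-concave in $H$. By (F2) and \eqref{alpha}, it falls in a given translate of $P_H(\tau\El)$ with probability at most
\[
C^k\alpha(k)N^{k/2}\prod_{i=1}^{N-K}\min\big(1,b_i/\sqrt N\big)\le C^Ne^{-R_K(\tau)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{sec}
There is a subspace $F$ of dimension $N-K$ such that
\[
\LL^{N-K}\big(\tau B\cap F\cap B_2(\sqrt N)\big)\ge C_0^{-N}e^{-R_K(\tau)}.
\]
\end{lemma}

\begin{proof}
Let $F$ be spanned by the $N-K$ longest axes of $\El$, and put $G=F\cap B_2(\sqrt N)$. The set $\tau\El\cap G$ contains the ellipsoid with semi-axes $\sqrt N\min(1,\tau/\sigma_i)$, $i>K$. By \eqref{alpha}, its volume is at least $e^{-R_K(\tau)}$. It is covered by $C_0^N$ sets of the form $(y+\tau B)\cap G$. By the Brunn--Minkowski inequality, the volume of such a set is an even log-concave function of $y\in\RR^N$, so it is largest at $y=0$.
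\end{proof}

\begin{theorem}\label{converse}
Let $d$ have a centered log-concave density, and let $\|.\|$ be any norm, $\tau>0$ and $1\le K\le N-1$. For every dictionary of size $M$,
\[
\PP(\val(\Pd)\le K)\le\exp\Big(K\log\frac MK-R_K(\tau)+CN\Big).
\]
\end{theorem}

\begin{proof}
As in \cite{MN}, the event is contained in a union of $\binom MK\le(eM/K)^K$ sets $V+\tau B$ with $\dim V=K$. Apply Lemma \ref{cyl} to each of them.
\end{proof}

\section{Hitting a set of small energy}

In this section, $\mu$ is a compactly supported probability measure on $\RR^N$. We look for a linear combination of $j$ Gaussian atoms that lies in $\supp\mu$.

\subsection{The energies}

Two standard Gaussian vectors are $t$-correlated if they are jointly Gaussian, with cross-covariance $t$ times the identity. For $0\le t<1$, their joint density is $k_t(r,\tilde r)\phi(r)\phi(\tilde r)$, where $k_t$ is the symmetric Mehler kernel
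\begin{equation}\label{mehler}
k_t(r,\tilde r)=\frac{(1-t^2)^{-N/2}}{\phi(\tilde r)}\ \phi\Big(\frac{\tilde r-tr}{\sqrt{1-t^2}}\Big).
\end{equation}
Put $U_t\mu(y)=\int k_t(r,y)\,d\mu(r)$. For a function $f$, in any dimension, put $U_tf(y)=\EE f(ty+\sqrt{1-t^2}\,g)$ with $g$ standard Gaussian. In both cases $U_sU_t=U_{st}$.

We use the hypercontractive inequality of Nelson \cite{Nel} and its reverse form, due to Borell \cite{Bor}. For positive $f$, in any dimension, they give
\begin{align}
\|U_\rho f\|_{L^2(\gamma)}&\le\|f\|_{L^{1+\rho^2}(\gamma)},\label{nelson}\\
\int(U_\rho f)^{-p}d\gamma&\le\Big(\int f^p\,d\gamma\Big)^{-1}
\qquad\mbox{if }0<p<1\mbox{ and }\rho^2\le\frac{1-p}{1+p}.\label{borell}
\end{align}

Define
\[
\Phi_\mu(t)=\iint k_t(r,\tilde r)\,d\mu(r)\,d\mu(\tilde r).
\]
The Hermite expansion of $k_t$ shows that $\Phi_\mu$ is a power series with non-negative coefficients, and $\Phi_\mu(0)=1$. In particular $\Phi_\mu$ is non-decreasing. We let $\Phi_\mu(1)\le\infty$ be its limit at $1$. If $g,\tilde g$ are $t$-correlated, with $0\le t\le1$, the semigroup property gives
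\begin{equation}\label{corr}
\EE\big[U_\rho\mu(g)\,U_{\tilde\rho}\mu(\tilde g)\big]=\Phi_\mu(\rho\tilde\rho t)\qquad(0\le\rho,\tilde\rho<1).
\end{equation}
The \emph{energy of order $j\ge1$} of $\mu$ is
\[
W_j(\mu)=\EE\,\Phi_\mu\big(1-\|z\|_2^2\big),\qquad z\mbox{ uniform on the unit ball of }\RR^{j-1}.
\]
Thus $W_1(\mu)=\Phi_\mu(1)$.

\begin{lemma}\label{energy}
The following hold:
\begin{itemize}
\item[(i)] $\Phi_\mu(1-u^2)\le u^{-(j-1)}W_j(\mu)$ for $0<u\le1$;
\item[(ii)] $\Phi_\mu(t)\le\Phi_\mu(1/2)^{4t}$ for $0\le t\le1/2$;
\item[(iii)] $\gamma(\supp\mu)\ge1/W_1(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Assertion (i).} The function $\Phi_\mu$ is non-decreasing, and $\PP(\|z\|_2\le u)=u^{j-1}$.

\emph{Assertion (ii).} Let $f=U_{1/\sqrt2}\,\mu$, so that $\int f\,d\gamma=1$ and $\int f^2d\gamma=\Phi_\mu(1/2)$. Jensen's inequality for the measure $f\,d\gamma$ gives $\int f^{1+2t}d\gamma\le\Phi_\mu(1/2)^{2t}$. By \eqref{nelson},
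\[
\Phi_\mu(t)=\|U_{\sqrt{2t}}f\|_{L^2(\gamma)}^2\le\Phi_\mu(1/2)^{4t/(1+2t)}\le\Phi_\mu(1/2)^{4t}.
\]

\emph{Assertion (iii).} For bounded continuous $f\ge0$,
\[
\int f\,d\mu=\lim_{\rho\to1}\int f\,U_\rho\mu\,d\gamma\le\|f\|_{L^2(\gamma)}\,W_1(\mu)^{1/2}.
\]
Let $f$ decrease to the indicator function of $\supp\mu$.
\end{proof}

\subsection{Subtracting a batch of atoms}\label{batch}

Fix integers $m,L\ge1$ and a number $\eta_0\in(0,1]$. A \emph{batch} is a family $\Psi=(\psi_{i,l})_{i\le m,\,l\le L}$ of independent standard Gaussian atoms. It has $m$ sections of $L$ atoms, and one atom will be taken from each section.

Let $b$ be uniform on $[1,2]^m$. Define the unit vector $(a,\eta)\in\RR^m\times\RR$ by normalizing $(b,\eta_0\sqrt m)$. Then
\begin{equation}\label{coef}
\frac1{\sqrt{5m}}\le a_i\le\frac2{\sqrt m},\qquad\frac{\eta_0}{\sqrt5}\le\eta\le\eta_0 .
\end{equation}
Let $r$ have law $\mu$ and be independent of $b$. For $J\in\{1,\dots,L\}^m$, put
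\[
y_J=\sum_{i=1}^ma_i\psi_{i,J_i},\qquad u_J=\frac{r-y_J}{\eta}.
\]
Given the batch, define a finite measure $\mu_J$ by
\begin{equation}\label{muJ}
\int f\,d\mu_J=\EE_{r,b}\Big[f(u_J)\,\frac{\phi(u_J)}{\eta^N\phi(r)}\Big].
\end{equation}
Let $Z$ be the mass of $L^{-m}\sum_J\mu_J$, and let $\mu'=Z^{-1}L^{-m}\sum_J\mu_J$. This is a compactly supported probability measure. Since $r=\eta u_J+y_J$, and $(r,b)$ ranges over a compact set,
\begin{equation}\label{support}
\begin{array}{c}
\mbox{for every }u\in\supp\mu',\mbox{ some linear combination of }u\\
\mbox{and of }m\mbox{ atoms of the batch lies in }\supp\mu .
\end{array}
\end{equation}
The weight in \eqref{muJ} equals $k_{\|a\|_2}(r,y_J/\|a\|_2)$. Hence each $\mu_J$ has expected mass one, and
\begin{equation}\label{Z}
Z=L^{-m}\sum_J\EE_b\big[U_{\|a\|_2}\mu\,(y_J/\|a\|_2)\big].
\end{equation}

Below, $(\tilde r,\tilde b)$ is an independent copy of $(r,b)$, and it defines $(\tilde a,\tilde\eta)$. For $S\subset\{1,\dots,m\}$ we write
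\[
\langle a,\tilde a\rangle_S=\sum_{i\in S}a_i\tilde a_i,\qquad\pi_S=L^{-\#S}(1-1/L)^{m-\#S}.
\]
Thus $\pi_S$ is the proportion of pairs $(J,\tilde J)$ that agree exactly on $S$.

\begin{lemma}\label{step}
\begin{itemize}
\item[(i)] If $J$ and $\tilde J$ agree exactly on $S$, then for $0\le t<1$,
\[
\EE\iint k_t\,d\mu_J\,d\mu_{\tilde J}=\EE\,\Phi_\mu\big(\eta\tilde\eta t+\langle a,\tilde a\rangle_S\big).
\]
\item[(ii)] Let $j>m$. Let $z$ be uniform on the unit ball of $\RR^{j-m-1}$ and independent of $b,\tilde b$, and put $t_S=\eta\tilde\eta(1-\|z\|_2^2)+\langle a,\tilde a\rangle_S$. Then
\[
\EE\big[Z^2W_{j-m}(\mu')\big]=\sum_S\pi_S\,\EE\,\Phi_\mu(t_S).
\]
\item[(iii)] For every $S$, we have $\EE\,\Phi_\mu(t_S)\le(C/\eta_0)^jW_j(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Assertion (i).} Fix $r,b,\tilde r,\tilde b$. Let $y,u$ be built from $(r,b,J)$, and $\tilde y,\tilde u$ from $(\tilde r,\tilde b,\tilde J)$. Let $g,\tilde g$ be $t$-correlated and independent of the batch. The quantity
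\[
\EE_\Psi\big[(\eta\tilde\eta)^{-N}k_t(u,\tilde u)\phi(u)\phi(\tilde u)\big]
\]
is the density at $(r,\tilde r)$ of the pair $(y+\eta g,\ \tilde y+\tilde\eta\tilde g)$. These two vectors are standard Gaussian, with correlation $\eta\tilde\eta t+\langle a,\tilde a\rangle_S<1$. Divide by $\phi(r)\phi(\tilde r)$ and integrate.

\emph{Assertion (ii).} Average (i) over $J,\tilde J$, with $t=1-\|z\|_2^2$. If $j=m+1$, use monotone convergence as $t\to1$.

\emph{Assertion (iii).} The vectors $(b,\eta_0\sqrt m)$ and $(\tilde b,\eta_0\sqrt m)$ have length at most $\sqrt{5m}$. They span a parallelogram of area at least $\eta_0\sqrt m\,\|b-\tilde b\|_2$. Since $1-\cos\ge\frac12\sin^2$,
\[
1-\eta\tilde\eta-\langle a,\tilde a\rangle\ge\frac{\eta_0^2}{50m}\|b-\tilde b\|_2^2 .
\]
With \eqref{coef}, this gives $t_S\le1-\|\zeta\|_2^2$, where
\[
\zeta=\frac{\eta_0}{\sqrt{50}}\Big(z,\frac{b-\tilde b}{\sqrt m}\Big)
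\]
lies in the unit ball of $\RR^{j-1}$. The density of $\zeta$ is at most $(\sqrt{50}/\eta_0)^{j-1}m^{m/2}/\alpha(j-m-1)$. We have $\alpha(j-1)\le\alpha(j-m-1)\alpha(m)$. By \eqref{alpha}, the density of $\zeta$ is therefore at most $(C/\eta_0)^j$ times the uniform density on that ball.
\end{proof}

\subsection{The energy per atom stays bounded}

\begin{proposition}\label{hit}
There are numerical constants $A_0,C_h\ge1$ with the following property. Let $1\le j\le N$, $A\ge A_0$ and $W_j(\mu)\le e^{Aj}$. Consider at least $Ne^{C_hA}$ independent standard Gaussian atoms. With probability at least $1-e^{-9\sqrt N}$, some linear combination of $j$ of them lies in $\supp\mu$.
\end{proposition}

\begin{proof}
Suppose that $j\ge2$. Apply \S\ref{batch} with
\[
m=\lceil j/2\rceil,\qquad\eta_0=\tfrac1{10},\qquad L=\lceil e^{2A/\kappa}\rceil,\qquad\mbox{where }\kappa=10^{-6}.
\]
We first show that
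\begin{equation}\label{half}
\PP\big(W_{j-m}(\mu')\le e^{A(j-m)}\big)\ge1-e^{-j}.
\end{equation}
Call $S$ small if $\#S\le\kappa m$, and large otherwise. If $S$ is small, then $\langle a,\tilde a\rangle_S\le4\kappa$ by \eqref{coef}. The choice of $L$ and Lemma \ref{energy}(i)--(ii) give
\begin{equation}\label{two}
\sum_{S\ \mathrm{large}}\pi_S\le2^mL^{-\kappa m}\le2^je^{-Aj},
\qquad\Phi_\mu(t)\le2^je^{4tAj}\quad(t\le1/2).
\end{equation}

\emph{Upper bound for $Z^2W_{j-m}(\mu')$.} If $S$ is small, then $t_S\le0.02$. If $S$ is large, we use Lemma \ref{step}(iii). Lemma \ref{step}(ii) and \eqref{two} yield
\begin{equation}\label{upper}
\EE\big[Z^2W_{j-m}(\mu')\big]\le C^je^{0.08Aj}.
\end{equation}

\emph{Lower bound for $Z$.} Put $\rho^2=0.999$. By \eqref{coef}, $\|a\|_2^2\le0.998$, so we may define
\[
Y=L^{-m}\sum_J\EE_b\big[U_{\|a\|_2/\rho}\,\mu\,(y_J/\|a\|_2)\big].
\]
Regard $Y$ and $Z$ as functions of the standard Gaussian vector $\Psi\in\RR^{NmL}$. The vector $y_J/\|a\|_2$ is a combination of the atoms whose coefficients have unit Euclidean norm. So \eqref{Z} and the semigroup property give $Z=U_\rho Y$.

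We have $\EE Y=1$ and, by \eqref{corr},
\[
\EE Y^2=\sum_S\pi_S\,\EE\,\Phi_\mu\big(\langle a,\tilde a\rangle_S/\rho^2\big).
\]
The argument of $\Phi_\mu$ is at most $5\kappa$ if $S$ is small. It is always at most $0.999$, and $\Phi_\mu(0.999)\le C^je^{Aj}$ by Lemma \ref{energy}(i). Hence \eqref{two} gives $\EE Y^2\le C^je^{20\kappa Aj}$.

Let $p=1/2000$, so that $\rho^2\le(1-p)/(1+p)$. H\"older's inequality gives
\[
1=(\EE Y)^{2-p}\le\EE Y^p\,(\EE Y^2)^{1-p}.
\]
Therefore, by \eqref{borell},
\begin{equation}\label{lower}
\EE Z^{-p}\le(\EE Y^p)^{-1}\le\EE Y^2\le C^je^{20\kappa Aj}.
\end{equation}

\emph{Proof of \eqref{half}.} Apply Markov's inequality to \eqref{upper} and to \eqref{lower}, each time with failure probability $e^{-2j}$. Since $40\kappa/p=0.08$, we obtain
\[
W_{j-m}(\mu')\le C^je^{0.16Aj}
\]
with probability at least $1-2e^{-2j}\ge1-e^{-j}$. As $j-m\ge j/3$, this proves \eqref{half} if $A_0$ is large enough.

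\emph{Iteration.} Try $\lceil10\sqrt N/j\rceil$ independent batches. With probability at least $1-e^{-10\sqrt N}$, one of them realizes the event in \eqref{half}. Replace $(\mu,j)$ by $(\mu',\lfloor j/2\rfloor)$, and repeat with fresh atoms and the same $A$ until $j=1$.

By Lemma \ref{energy}(iii), the last support has Gaussian measure at least $e^{-A}$. It contains one of $\lceil10\sqrt Ne^A\rceil$ further atoms with probability at least $1-e^{-10\sqrt N}$. Going back through \eqref{support} gives the required combination.

A round uses at most $L(j+10\sqrt N)$ atoms, and there are at most $\log_2N$ rounds. The total number of atoms is at most $CLN\le Ne^{C_hA}$. The failure probability is at most $(1+\log_2N)e^{-10\sqrt N}\le e^{-9\sqrt N}$.
\end{proof}

\section{Data yielding $K$-sparse solutions in a Gaussian dictionary}

We first treat a single datum.

\begin{proposition}\label{point}
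There is a numerical $C_*$ with the following property. Let $1\le K\le N-1$ and $R\ge0$, and let $F$ be a subspace of dimension $N-K$. Let $T\subset F\cap B_2(\sqrt N)$ be compact, convex and symmetric, with $\LL^{N-K}(T)\ge e^{-R}$. Let $x$ satisfy $\|x\|_2\le C_P\sqrt N$ and $\|P_{F^\bot}x\|_2\ge e^{-8N}$. Consider $M$ independent standard Gaussian atoms, where
\[
K\log(M/K)\ge R+C_*N .
\]
With probability at least $1-e^{-8\sqrt N}$, some linear combination of $K$ of them lies in $x+T$.
\end{proposition}

\begin{remark}
Proposition \ref{hit} alone would lose a constant factor in front of $R$. We therefore begin with one large batch, which brings the energy down to $C^N$ whatever the value of $R$.
\end{remark}

\begin{proof}
We will choose a large numerical constant $C_1$, and then $C_*$ large in terms of $C_1$. The constants written $C$ depend on neither.

Put $L=\lfloor M/(2K)\rfloor$, and keep two disjoint groups of $KL$ atoms. We have
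\begin{equation}\label{budget}
K\log L\ge R+(C_*-2)N .
\end{equation}
In the space $F_x=F+\RR x$, consider the truncated cone
\[
D=\{c(x+f):\ 1\le c\le2,\ f\in T/2\}.
\]
It satisfies $D\subset B_2(C\sqrt N)$ and $\LL^{N-K+1}(D)\ge C^{-N}e^{-R}$. A combination of $K$ atoms that lies in $D$ gives the conclusion after division by $c$. If $K=1$, then $\gamma(D)\ge C^{-N}e^{-R}\ge10N/L$, and we are done. Assume now that $K\ge2$.

\emph{Two estimates.} We use the first group as a batch with $m\le K-1$ sections of $L$ atoms, and with $\eta_0=1$. The measure $\mu$ will be supported in $B_2(C\sqrt N)$, so $\Phi_\mu(t)\le C^N(1-t)^{-N/2}$ by \eqref{mehler}. Take $j=K$ in the definition of $t_S$. By \eqref{coef}, $t_S\le1-(m-\#S)/(5m)$. Thus
\begin{equation}\label{smooth}
\Phi_\mu(t_S)\le C^N\Big(\frac m{m-\#S}\Big)^{N/2}\qquad(\#S<m).
\end{equation}

Let $\Psi_J$ be the $N\times m$ matrix with columns $\psi_{i,J_i}$. Call $J$ \emph{regular} if $\|\Psi_J\|_2\le C\sqrt N$. When $m=K-1$, we also require that the square Gaussian matrix $H_J=P_{F_x^\bot}\Psi_J$ satisfy $|\det H_J|\ge C^{-N}m^{m/2}$.

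For $C$ large, each $J$ is regular with probability at least $1-e^{-11N}$. For the norm, this is the usual bound on Gaussian matrices. For the determinant, $|\det H_J|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_m$. Hence $\EE|\det H_J|^{-1/2}\le C^mm^{-m/4}$, and Markov's inequality applies. If $J$ is regular, then $\|u_J\|_2\le C\sqrt N$, so the weight in \eqref{muJ} is at least $C^{-N}$. By Markov's inequality again, with probability at least $1-e^{-10N}$,
\begin{equation}\label{mass}
\mbox{at least half of the $J$ are regular, and for these }\mu_J(\RR^N)\ge C^{-N}.
\end{equation}

\emph{Case 1: $\log L>C_1N$.} Take $m=K-1$, and let $\mu$ be uniform on $D$. We have $u_J=r/\eta-\Psi_Jb/\sqrt m$. Its component in $F_x^\bot$ is $-H_Jb/\sqrt m$. Given $b$, its component in $F_x$ is uniform on a translate of $D/\eta$. So, given the batch, the Lebesgue density of $u_J$ is at most
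\[
\frac{m^{m/2}}{|\det H_J|\ \LL^{N-K+1}(D)} .
\]
By \eqref{muJ}, if $J$ is regular, then $\mu_J$ has a density $h_J\le C^Ne^R$ with respect to $\gamma$. Put $h_J=0$ for the other $J$, and $h=L^{-m}\sum_Jh_J$.

The terms $J=\tilde J$ contribute at most $L^{-m}C^Ne^R$ to $\EE\int h^2d\gamma$. For $J\ne\tilde J$, let $t\to1$ in Lemma \ref{step}(i) and use Fatou's lemma. This bounds $\EE\int h_Jh_{\tilde J}\,d\gamma$ by the right-hand side of \eqref{smooth}. Since $m/(m-\#S)\le1+\#S$ and $\pi_S\le e^{-N\#S}$, these terms contribute at most $C^N$ in total.

Markov's inequality and \eqref{mass} now give, with probability at least $1-2e^{-10N}$,
\[
L\,\gamma(h>0)\ge L\,\frac{(\int h\,d\gamma)^2}{\int h^2d\gamma}\ge C^{-N}\min\big(L,\ L^Ke^{-R}\big)\ge10N .
\]
The last step uses \eqref{budget} and the choice of $C_1$ and $C_*$. Hence an atom of the second group falls in $\supp\mu'$, except with probability $e^{-10N}$. We conclude by \eqref{support}.

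\emph{Case 2: $\log L\le C_1N$.} Here we thicken $D$ slightly, so that its energy becomes finite. Fix a unit vector $v\in F_x^\bot$.

\emph{Step 1: a small thickening is harmless.} Let $\iota$ be the Euclidean inradius of $T$ in $F$. The set $T$ lies in a slab of half-width $\iota$, so $e^{-R}\le\iota\,C^N$ by \eqref{alpha}. Moreover $R\le C_1N^2$ by \eqref{budget}.

There are at most $e^{(C_1+1)N^2}$ matrices $X$ formed by $K$ distinct atoms among the $2KL$. For each of them, $P_{F^\bot}X$ is a $K\times K$ Gaussian matrix. The length of each row of its inverse is distributed as $1/\chi_1$. Hence
\[
\PP\big(\|(P_{F^\bot}X)^{-1}\|_2>u\big)\le K^{3/2}/u,\qquad\PP(\|X\|_2>u)\le N^2/u^2 .
\]
So there is $C_2$, depending only on $C_1$, such that $\eps=e^{-C_2N^2}$ satisfies
\[
\eps\,\|X\|_2\,\|(P_{F^\bot}X)^{-1}\|_2\le\iota/2\quad\mbox{for all }X,
\]
with probability at least $1-e^{-10N}$.

On this event, suppose that the range of some $X$ contains $w=c(x+f)+\xi v$, with $c(x+f)\in D$ and $|\xi|\le\eps$. This range also contains $w'=X(P_{F^\bot}X)^{-1}v=v+P_Fw'$. It therefore contains
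\[
(w-\xi w')/c=x+f-\xi P_Fw'/c\ \in\ x+T .
\]
It thus suffices to hit the support of $\mu$, the uniform measure on $D+[-\eps,\eps]v$.

\emph{Step 2: the energy of $\mu$.} Integrate \eqref{mehler} in $\tilde r$, using $1/\phi(\tilde r)\le C^N$. The remaining Gaussian density, of variance $1-t^2\ge1-t$, factorizes over $F_x$, $\RR v$ and the other $K-2$ directions. This gives
\[
\Phi_\mu(1-u^2)\le C^Ne^R\,\min(1/u,1/\eps)\,u^{-(K-2)} .
\]
Integrating against $(K-1)u^{K-2}du$ on $[0,1]$, we get
\begin{equation}\label{WK}
W_K(\mu)\le C^Ne^R\,K(1+C_2N^2).
\end{equation}

\emph{Step 3: the large batch.} Put $j_1=\lceil C_1N/\log L\rceil$ and $m=K-j_1$. By \eqref{budget}, $j_1\le\lceil K/2\rceil\le K-1$ if $C_*$ is large. Also $L^{j_1}\le e^{2C_1N}$. For $C_*$ large, Lemma \ref{step}(iii), \eqref{budget} and \eqref{WK} therefore give
\begin{equation}\label{full}
\EE\,\Phi_\mu(t_S)\le L^m\quad\mbox{for every }S .
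\end{equation}
We claim that $\pi_S\,\EE\,\Phi_\mu(t_S)\le C^N$ for every $S$. Write $n=m-\#S$.
\begin{itemize}
\item If $n\log L\le N$, then \eqref{full} gives the bound $L^n\le e^N$.
\item If $n\ge m/2$, the claim follows from \eqref{smooth}.
\item Otherwise, put $q=(m\log L)/N$. Then $m/n\le q$ and $\pi_S\le L^{-m/2}=e^{-qN/2}$. So \eqref{smooth} gives the bound $C^N(qe^{-q})^{N/2}\le C^N$.
\end{itemize}
There are $2^m$ sets $S$. By Lemma \ref{step}(ii), Markov's inequality and \eqref{mass},
\[
W_{j_1}(\mu')\le e^{C_3N}
\]
with probability at least $1-2e^{-10N}$. The constant $C_3$ depends neither on $C_1$ nor on $C_*$.

\emph{Step 4: the remaining atoms.} Put $A=\max(A_0,C_3N/j_1)$, and recall that $N/j_1\le(\log L)/C_1$. Choose $C_1\ge2C_3C_h$. For $C_*$ large, \eqref{budget} gives $\sqrt L\ge\max(e^{C_hA_0},N/K)$. Then
\[
Ne^{C_hA}\le N\sqrt L\le KL .
\]
So Proposition \ref{hit} applies to $\mu'$ and the second group. It provides a combination of $j_1$ atoms in $\supp\mu'$. By \eqref{support}, a combination of $K$ atoms lies in $\supp\mu$. The total failure probability is at most $3e^{-10N}+e^{-9\sqrt N}\le e^{-8\sqrt N}$.
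\end{proof}

\begin{theorem}\label{main}
There is a numerical $C_g$ with the following property. Let $d$ have a centered log-concave density, and let $\|.\|$ be any norm, $\tau>0$ and $1\le K\le N-1$. If
\begin{equation}\label{cond}
K\log\frac MK\ge R_K(\tau)+C_gN,
\end{equation}
then the Gaussian dictionary of size $M$ satisfies
\[
\PP(\val(\Pd)\le K)\ge1-e^{-4\sqrt N},
\]
where the probability is over $d$ and the dictionary.
\end{theorem}

\begin{proof}
Take $C_g\ge C_*+\log C_0$. Condition \eqref{cond} forces $M\ge N$, so the atoms almost surely span $\RR^N$. Let $F$ be given by Lemma \ref{sec}, and put $T=\tau B\cap F\cap B_2(\sqrt N)$ and $R=R_K(\tau)+N\log C_0$.

Applying (F2) to one coordinate in $F^\bot$ gives $\PP(\|P_{F^\bot}d\|_2<e^{-8N})\le2e^{-8N}$. Together with (F3), this shows that $x=d$ meets the assumptions of Proposition \ref{point}, except with probability $3e^{-8\sqrt N}$. The total failure probability is at most $4e^{-8\sqrt N}\le e^{-4\sqrt N}$.
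\end{proof}

\section{Statistical meaning: what tuning can gain}

Let $M_{\rm opt}$ be the least size of a dictionary for which $\PP(\val(\Pd)\le K)\ge e^{-N}$. Let $M_{\rm G}$ be the least $M\ge N$ for which the Gaussian dictionary gives a probability at least $1-e^{-4\sqrt N}$. The least size needed for any probability between these two values, such as $1/2$, lies between $M_{\rm opt}$ and $M_{\rm G}$.

\begin{theorem}\label{size}
For every centered log-concave density, every norm, $\tau>0$ and $1\le K\le N-1$,
\[
C^{-N/K}\,Ke^{R_K(\tau)/K}\ \le\ M_{\rm opt}\ \le\ M_{\rm G}\ \le\ C^{N/K}\,Ke^{R_K(\tau)/K}.
\]
\end{theorem}

\begin{proof}
The outer inequalities follow from Theorems \ref{converse} and \ref{main}. The middle one holds because some realization of the Gaussian dictionary does at least as well as the average.
\end{proof}

\begin{remark}\label{smallK}
For $K=1$, the ratio $M_{\rm G}/M_{\rm opt}$ can be exponential in $N$. Let $d$ be uniform on $[-1,1]^N$, $\|.\|=\|.\|_\infty$ and $\tau=1/100$. A grid gives $M_{\rm opt}\le100^N$. On the other hand, $\|d\|_2\ge0.57\sqrt N$ with probability tending to one. The cube $d+\tau B$ then lies at distance at least $0.56\sqrt N$ from the origin. Projecting its boundary radially shows that a uniformly random line through the origin meets it with probability at most
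\[
\frac{4N(2\tau)^{N-1}}{N\alpha(N)(0.56\sqrt N)^{N-1}}\le115^{-N}
\]
for large $N$. Hence $M_{\rm G}\ge115^N/2$.
\end{remark}

We turn to the expected sparsity. A subscript indicates the dictionary, and $\EE_d$ is the expectation over the data alone.

\begin{theorem}\label{expect}
There is a numerical $C_e$ with the following property. Fix a centered log-concave density, a norm, $\delta\in(0,1)$ and $M\ge N$. Let $\Gamma$ be a Gaussian dictionary of size $M'\ge C_e^{1/\delta}M$. With probability at least $1-e^{-\sqrt N}$ over $\Gamma$, for every $\tau>0$ and every dictionary $\Psi$ of size $M$,
\[
\EE_d\val_\Gamma(\Pd)\le\max\big(\EE_d\val_\Psi(\Pd),\ \lceil\delta N\rceil\big)+2e^{-\sqrt N}.
\]
\end{theorem}

\begin{proof}
For each $K\le N-1$, the set of $\tau$ for which \eqref{cond} holds with $M'$ is either empty or a half-line $[\tau_K,\infty)$ with $\tau_K>0$. Apply Theorem \ref{main} and Markov's inequality at each $\tau_K$. Recall that $\val(\Pd)$ is non-increasing in $\tau$ and that $N\le e^{\sqrt N}$. With probability at least $1-e^{-\sqrt N}$, we obtain
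\[
\PP_d(\val_\Gamma(\Pd)>K)\le e^{-2\sqrt N}
\]
for all the pairs $(K,\tau)$ that satisfy \eqref{cond} with $M'$.

Fix $\tau$. Let $K$ be the least integer of $[\delta N,N-1]$ satisfying this condition, or $K=N$ if there is none. Since $\val(\Pd)\le N$, we have $\EE_d\val_\Gamma(\Pd)\le K+e^{-\sqrt N}$. If $K=\lceil\delta N\rceil$, we are done.

Otherwise, $k=K-1\ge\delta N$ violates the condition. Then
\[
k\log(M/k)-R_k(\tau)\le(C_g-\log C_e)N .
\]
For $C_e$ large, Theorem \ref{converse} gives $\PP(\val_\Psi(\Pd)\le k)\le e^{-2N}$. Hence $\EE_d\val_\Psi(\Pd)\ge K-e^{-\sqrt N}$.
\end{proof}

\section{Illustration: equal norms and $\ell_p$ norms}\label{illu}

We return to the setting of \cite{MN}, where $d$ is uniform on $\{f_d\le\theta\}$. Let $\theta_*$ be such that $\theta_*B$ has the same volume as this set. Consider the following two situations:
\begin{itemize}
\item $f_d=\|.\|$ is an arbitrary norm, so that $\theta_*=\theta$;
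\item $f_d$ is the $\ell_p$ norm and $\|.\|$ is the $\ell_q$ norm, with $1\le p,q\le\infty$, so that $\theta_*$ equals $\theta N^{1/q-1/p}$ up to a numerical factor.
\end{itemize}
In both, $\PP(d\in\theta_*B)\ge e^{-N}$. In the second, this holds because an $\ell_p$ ball of volume one contains the cube $[-1/(2e),1/(2e)]^N$. Lemma \ref{cyl} with $K=0$ then gives $\sum_i\log_+(\sigma_i/\theta_*)\le CN$.

In isotropic coordinates, half of the data ball lies in $B_2(\sqrt{2N})$, so its volume is at most $C^N$. By (F1) and \eqref{alpha},
\[
\prod_{i=1}^N\frac{\theta_*}{\sigma_i}\le\LL^N(\theta_*\El)\le C^N .
\]
The two bounds imply $\sum_i|\log(\sigma_i/\theta_*)|\le CN$. For $\tau\le\theta_*$, it follows that
\[
R_K(\tau)=(N-K)\log\frac{\theta_*}\tau+O(N),
\]
where, here and below, $O(.)$ hides numerical constants only. By Theorem \ref{size}, both $M_{\rm opt}$ and $M_{\rm G}$ equal
\[
K\Big(\frac{\theta_*}{\tau}\Big)^{N/K-1}e^{O(N/K)} .
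\]

Finally, let $M=\Lambda N$ with $\Lambda\ge2$. Then $K\log(M/K)=K\log\Lambda+O(N)$. Solving for $K$ in Theorems \ref{converse} and \ref{main} gives, for $\tau\le\theta_*$,
\[
\EE\val(\Pd)=N\,\frac{\log(\theta_*/\tau)+O(1)}{\log(\theta_*/\tau)+\log\Lambda}+O(1).
\]
This holds for the Gaussian dictionary, and also for the infimum over all dictionaries of size $\Lambda N$.

\section{Conclusion and perspectives}

For centered log-concave data and any fidelity norm, the comparison of $K\log(M/K)$ with $R_K(\tau)$ decides, up to $O(N)$, whether $K$-sparse approximation can be typical. Gaussian atoms with the covariance of the data reach this limit. At proportional sparsity, all further knowledge of the model is thus worth at most a constant factor in the size of the dictionary.

Several questions remain open.
\begin{itemize}
\item The best value of that factor is not known, and our proof gives no realistic estimate of it.
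\item The law of the Gaussian dictionary does not depend on the norm, but the exceptional event in Theorem \ref{expect} may. We do not know whether one realization serves all norms at once.
\item The proof averages over exponentially many supports. It would be useful to know how much of this performance a polynomial-time algorithm can obtain from the same dictionary.
\end{itemize}

\end{document}
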